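# Skewless Clock Synchronization With Unequal Sample Ages: Limits and a Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** The skewless algorithm of Mallada, Meng, Hack, Zhang and Tang has parameter values that synchronize every connected undirected network when all offsets are sampled at once. This paper determines how far that guarantee extends when the samples used in an update have unequal, constant ages. We keep constant skews, exact measurements and simultaneous updates. On every weighted undirected graph, the largest age tolerated for all admissible node gains and leader positions lies between $(1-o(1))T/\ell$ and $2T/\ell$ poll intervals. Here $T$ is an explicit function of the parameters, $\ell$ is the largest mean hop length of an electrical current in the graph, and $o(1)$ vanishes as $\ell\to\infty$. Hence no parameter choice tolerates a positive age on all topologies. With a leader and fixed, comparable gains, the tolerated age is $\Theta(1/n)$ on $n$-node chains and $\Theta(1/\log n)$ on bounded-degree expanders. On a uniform chain led from one end, nondegenerate i.i.d. ages cause divergence with probability tending to one. Finally, a skewless variant that interpolates its samples and steers continuously synchronizes every connected undirected network with one parameter choice. It allows skews within 10% and arbitrary polling with bounded gaps and latencies.

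## I. Introduction

Distributed applications need a common time, and the networks that carry them grow and change. A synchronization protocol is therefore most useful when it can be configured without knowing the topology.

Mallada et al. [1] proposed such a protocol. It neither steps the clocks nor estimates their frequency errors (skews), and one set of parameters makes it converge on every connected graph with real Laplacian eigenvalues, including graphs with timing loops. Their analysis samples all offsets simultaneously. Their implementation polls each neighbor from a separate thread, while a main thread periodically collects the results. The samples that enter an update thus have different ages.

Earlier work does not settle whether this matters. Pseudo-synchronous and randomized second-order clock protocols are analyzed in [2], [3], but they correct offsets directly. Münz et al. [4] give topology-independent sufficient conditions for consensus under several delay configurations. Tegling et al. [5] show that growth can destabilize consensus of order three or more, and second-order consensus on directed graphs.

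The closest work concerns vehicle chains. Using a PDE approximation, Hao and Barooah [6] found that a small asymmetry in the velocity gains changes the order of the stability margin. Cantos and Veerman [7] derived, under stated conjectures, growing oscillations when that asymmetry has the wrong sign. To first order, unequal ages act as a velocity asymmetry, so on a uniform chain the mechanism below is theirs.

This paper quantifies the effect on every undirected graph, for constant skews, constant ages and exact measurements. In the worst case over node gains and leader positions, we determine the tolerated age within a factor $2+o(1)$ as the graph's electrical diameter grows. That quantity is the worst latency of electric routing, studied by Kelner and Maymounkov [8]. We then show that the loss persists with fixed gains on trees and expanders, and with random ages on a chain. Finally, we show that a protocol can avoid the loss and remain skewless.

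Section II gives the model and Section III the main bound. Section IV treats fixed gains and random ages. Section V presents the repaired protocol and Section VI concludes. All proofs are in the appendices.

## II. Clocks and Sample Ages

Let $G(V,E)$ be a connected undirected graph with $n\ge2$ nodes and weights $w_{ij}=w_{ji}>0$, and let $w_i=\sum_jw_{ij}$. Node $i$ gives neighbor $j$ the weight $\alpha_{ij}=c_iw_{ij}$, where $c_i\geq0$. At most one $c_i$ is zero, and that node is the *leader*. The default choice in [1], $\alpha_{ij}=c/\deg(i)$, has this form.

Node $i$ has time $x_i$, constant skew $r_i>0$, rate correction $s_i$ and moving average $y_i$. The offsets are $D_{ij}=x_j-x_i$.

**Algorithm 1 (Alg1)** [1]. At the times $t_k=k\tau$,
$$
\begin{aligned}
x_i(t_{k+1})&=x_i(t_k)+\tau r_is_i(t_k),\\
s_i(t_{k+1})&=s_i(t_k)+\kappa_1e_i(t_k)-\kappa_2y_i(t_k),\\
y_i(t_{k+1})&=pe_i(t_k)+(1-p)y_i(t_k).
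\end{aligned}
$$

In [1], $e_i(t_k)=\sum_j\alpha_{ij}D_{ij}(t_k)$. We give each directed link a constant *age* $\theta_{ij}\in[0,1]$, which may differ from $\theta_{ji}$. Clocks are linear between updates, so
$$
e_i(t_k)=\sum_j\alpha_{ij}D_{ij}(t_k-\theta_{ij}\tau)
=\sum_j\alpha_{ij}\big[(1-\theta_{ij})D_{ij}(t_k)+\theta_{ij}D_{ij}(t_{k-1})\big].
$$
The network *synchronizes* if, from every initial state, there are $x^*,r^*$ such that $x_i(t)-x^*-r^*t\to0$ for all $i$.

Put $\kappa=\kappa_1-\kappa_2$. Throughout, we fix parameters with
$$
0<p<2,\qquad \kappa>0,\qquad 0<\nu<\frac{p(\kappa_2-p\kappa)}{(\kappa_1-p\kappa)^2}. \tag{1}
$$
The node gains $g_i=\tau r_ic_i$ are *admissible* if $2g_iw_i\le\nu$ for all $i$. This is the topology-independent condition of [1], applied node by node. Define
$$
K(z)=\kappa_1-\frac{\kappa_2p}{z-1+p},\qquad \zeta(z)=\frac{(z-1)^2}{K(z)},\qquad \delta(z)=1-\frac1z .
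$$
The pole and the zero of $K$ lie inside the unit circle. Conditions (1) imply $2\kappa_1>3p\kappa$, and Lemma 1 and Theorem 2 of [1] then give
$$
\zeta(z)\notin[-\nu,0]\qquad\text{for } |z|\ge1,\ z\ne1. \tag{2}
$$
Near $z=1$, a direct expansion gives
$$
\zeta(e^\sigma)=\frac{\sigma^2}{\kappa}\big(1-T\sigma+O(\sigma^2)\big),\qquad T:=\frac{\kappa_2}{p\kappa}-1>0. \tag{3}
$$
Thus $T$ is the phase lead of the algorithm, measured in poll intervals.

*Notation.* We write
$$
(Wx)_i=\sum_jw_{ij}(x_i-x_j),\qquad (W_\theta x)_i=\sum_jw_{ij}\theta_{ij}(x_i-x_j).
$$
For nodes other than the leader, $m_i=1/g_i$ and $M=\operatorname{diag}(m_i)$. A matrix is *grounded* by deleting the leader's row and column. The sum $\sum_E$ counts each edge $\{i,j\}$ once, and $\mathbf 1_u$ is the indicator vector of $u$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $\kappa_1,\kappa_2,p,\nu$.

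## III. Convergence Analysis

We first reduce synchronization to a condition on modes, and then relate the modes to electrical currents.

### A. Modes and Currents

A *mode* is a pair $z\neq1$, $x\in\mathbb C^n\setminus\{0\}$ with
$$
\zeta(z)x+\operatorname{diag}(g)\big(W-\delta(z)W_\theta\big)x=0. \tag{4}
$$
We only use $|z|\ge1$ or $z$ near $1$, where $\zeta(z)$ is finite and nonzero. Then $x$ is nonconstant and vanishes at the leader.

**Lemma 1 (Modes).** *The network synchronizes if and only if it has no mode with $|z|\ge1$.*

Regard the $w_{ij}$ as conductances, and let $h^{uv}$ solve $Wh^{uv}=\mathbf 1_u-\mathbf 1_v$. The *electrical diameter* of $G$ is
$$
\ell=\max_{u\ne v}\sum_Ew_{ij}\,|h^{uv}_i-h^{uv}_j| .
$$
The sum is the mean number of hops traveled by a unit current from $u$ to $v$. So $\ell$ is at least the hop diameter, with equality on trees. For $x\in\mathbb C^n$, put
$$
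Z=x^*W_\theta x,\qquad P=\sum_i|x_i|\,|(Wx)_i|,\qquad Q=\sum_Ew_{ij}|x_i-x_j|\,(|x_i|+|x_j|),
$$
where $x^*$ here denotes the conjugate transpose.

**Lemma 2 (Current Inequalities).** *If all ages lie in $[0,\theta]$, then $Q\le4\ell P$ and $\operatorname{Re}Z\le\theta(\ell+1)P$ for every $x\in\mathbb C^n$.*

Lemma 2 limits the lag that the ages can impose on a mode. The next lemma shows that a slow mode grows once its lag exceeds $T$.

**Lemma 3 (Slow Modes).** *Let $A\geq1$. Suppose that $\operatorname{diag}(g)(W-\delta W_\theta)$ has an eigenvalue $\Lambda(\delta)$, analytic on $|\delta|\le1/A$, with*
$$
\Lambda(0)=\lambda>0,\qquad |\Lambda(\delta)-\lambda|\le\lambda/4,\qquad \Lambda'(0)=-\rho\lambda,\quad\rho\in\mathbb R .
$$
*If $\rho-T>CA^2\sqrt\lambda$, there is a mode with $|z|>1$.*

If $\lambda$ is a simple eigenvalue of the grounded matrix $M^{-1}W$ with real eigenvector $\phi$, its left eigenvector is $M\phi$. Hence the lag is
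$$
\rho=\frac{\phi^TW_\theta\phi}{\phi^TW\phi}. \tag{5}
$$

### B. The Age Margin of a Topology

Let $\theta^*(G,g)$ be the supremum of the $\theta\in[0,1]$ such that Alg1 with gains $g$ synchronizes for all ages in $[0,\theta]$. The guarantee of [1] covers all admissible gains and every leader position. It therefore extends up to the *age margin*
$$
\theta^*(G)=\inf_{g\text{ admissible}}\theta^*(G,g).
$$

**Theorem 1 (Age Margin).** *For every connected weighted undirected graph,*
$$
\max\Big\{\frac1C,\ T-\frac C{\sqrt\ell}\Big\}\ \le\ (\ell+1)\,\theta^*(G)\ \le\ 2T .
$$

Lemmas 1–3 are proved in Appendix A and Theorem 1 in Appendix B. The lower constant $T$ cannot be raised: it is approached by long chains with a weak end link.

The theorem says that ages add up along the current that feeds a mode, while the lead $T$ does not. To tolerate ages up to $\theta$ for all admissible gains, one needs $\kappa_1-\kappa_2<2\kappa_2/(p\theta(\ell+1))$, so the parameters must depend on the topology.

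For example, the default values in [1] are $p=0.99$, $\kappa_1=1.1$ and $\kappa_2=1$, which give $T\approx9.1$. Every graph of diameter at least 18 then has admissible gains, and ages below one poll interval, for which Alg1 diverges.

## IV. Fixed Gains and Random Ages

The upper bound in Theorem 1 chooses both the gains and the ages adversarially. We now fix the gains, and then let the ages be random.

### A. Fixed Gains

Suppose there is a leader. Let $H$ be the inverse of the grounded $W$, extended by zeros at the leader. Then $R_u=H_{uu}$ is the effective resistance between $u$ and the leader. Put $\Gamma_i=\sum_um_uH_{iu}^2$, where sums over $u$ omit the leader.

**Theorem 2 (Fixed Gains).** *For every graph and all admissible gains with a leader,*
$$
\theta^*(G,g)\le C\,\frac{\sum_um_uR_u}{\sum_Ew_{ij}|\Gamma_i-\Gamma_j|}.
$$

**Corollary 1 (Comparable Gains).** *Suppose also that the weights are $1$, the degrees are at most $\Delta$, and the nonzero gains are within a factor $b$ of each other. Let $\bar R$ and $\bar d$ be the mean resistance and the mean hop distance to the leader. Then*
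$$
\theta^*(G,g)\le C'\bar R/\log n,\qquad\text{and on trees}\qquad \theta^*(G,g)\le C'/\bar d,
$$
*where $C'$ depends also on $\Delta$ and $b$.*

Appendix C contains both proofs. Together with Theorem 1, the corollary gives $\theta^*(G,g)=\Theta(1/n)$ on chains.

Now consider unweighted graphs with bounded degrees and edge expansion bounded away from zero. They satisfy $\ell=O(\log n)$ [8, Theorem 1.6], and their spectral gap bounds $\bar R$. On these expanders $\theta^*(G,g)=\Theta(1/\log n)$, with constants that depend also on $\Delta$, $b$ and the expansion. Good expansion thus slows the loss but does not prevent it.

### B. Random Ages

Thread phases are more plausibly random than adversarial. On a chain they still cause divergence.

**Theorem 3 (Random Ages).** *Consider the chain $0,1,\dots,n$ with leader $0$, skews $r_i=1$, and weights $\alpha_{ij}=c/\deg(i)$ for $i\geq1$, where $0<2\tau c\le\nu$ is fixed. Draw the ages once, independently, from a fixed distribution on $[0,1]$ with positive variance. Then Alg1 has an exponentially growing mode with probability tending to one as $n\to\infty$.*

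The proof is given in Appendix D. The distribution may be supported on an arbitrarily short interval.

## V. Skewless Synchronization With Aligned Samples

The instability comes from adding offsets that refer to different instants. A node can avoid this without knowing the global time, because it can stamp all its samples with its own hardware clock, which runs at rate $r_i$.

We now let each directed link be sampled at arbitrary instants, finitely many in any bounded interval. Consecutive samples are at most $\tau$ apart, and each becomes available within $\tau$ of being taken. Sampling is already under way when steering begins at $t=0$.

**Algorithm 2 (Alg2).** Fix a time constant $\tau_c$. Each node $i$ does the following.

- Interpolate the samples of $D_{ij}$ linearly in hardware time, obtaining $\hat D_{ij}$.
- Read all interpolants $2.2\tau$ hardware time units in the past:
$$
e_i(t)=\sum_j\alpha_{ij}\hat D_{ij}(t-\beta_i),\qquad \beta_i=2.2\tau/r_i .
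$$
- Run the clock at the rate $\dot x_i=r_is_i$, where $s_i^0$ is arbitrary and
$$
s_i(t)=s_i^0+\frac{e_i(t)}{\tau_c}+\frac1{\tau_c^2}\int_0^te_i(t')\,r_i\,dt' .
$$

The lag and the integral are in hardware time, so the node never needs $r_i$. If $r_i\le1.1$, then $\beta_i\ge2\tau$ and the required samples have arrived. Alg2 is a proportional-integral loop on weighted averages of past offsets, with no offset correction and no skew estimate. It needs a virtual clock that is piecewise cubic in the hardware counter.

**Theorem 4 (Topology-Independent Convergence).** *Let the skews be constant with $r_i\in[0.9,1.1]$, and let the measurements be exact. Let $\alpha_{ij}=c_iw_{ij}$ with $\sum_j\alpha_{ij}\le1$, and let $\tau_c\ge15\tau$. Then Alg2 synchronizes exponentially fast on every connected undirected graph, with or without a leader, under every sampling schedule described above.*

The proof, in Appendix E, is a small-gain argument. Its use of Wirtinger's inequality for sampling errors follows a standard idea [9]. The rate of convergence depends on the graph, but the parameters do not.

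## VI. Conclusion

The topology-independent guarantee of [1] does not survive unequal sample ages. On an undirected graph it extends to ages of order $T/\ell$ and no further. Aligning the samples and steering continuously restores it under bounded asynchronous polling.

The exact constant between $T$ and $2T$ for a given graph remains open, as does the order of the fixed-gain margin on general graphs. We have not analyzed Alg2 under jitter and wander or tested it on hardware.

## References

[1] E. Mallada, X. Meng, M. Hack, L. Zhang, and A. Tang, "Skewless network clock synchronization without discontinuity: Convergence and performance," *IEEE/ACM Trans. Netw.*, 2015. arXiv:1405.6477.

[2] R. Carli and S. Zampieri, "Network clock synchronization based on the second-order linear consensus algorithm," *IEEE Trans. Autom. Control*, 2014.

[3] S. Bolognani, R. Carli, E. Lovisari, and S. Zampieri, "A randomized linear algorithm for clock synchronization in multi-agent systems," *IEEE Trans. Autom. Control*, 2016.

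[4] U. Münz, A. Papachristodoulou, and F. Allgöwer, "Delay robustness in non-identical multi-agent systems," *IEEE Trans. Autom. Control*, 2012.

[5] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, 2023. arXiv:2203.11708.

[6] H. Hao and P. Barooah, "Control of large 1D networks of double integrator agents: Role of heterogeneity and asymmetry on stability margin," *IEEE CDC*, 2010.

[7] C. E. Cantos and J. J. P. Veerman, "Transients in the synchronization of oscillator arrays," arXiv:1308.4919.

[8] J. Kelner and P. Maymounkov, "Electric routing and concurrent flow cutting," arXiv:0909.2859.

[9] K. Liu and E. Fridman, "Wirtinger's inequality and Lyapunov-based sampled-data stabilization," *Automatica*, 2012.

## Appendix A: Proof of Lemmas

### A. Proof of Lemma 1

A mode gives a complex solution with $x(t_k)=z^kx$. If $|z|\ge1$, its real or imaginary part has offsets that do not vanish.

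For the converse, use the state vectors $x(t_k)$, $x(t_{k-1})$, $(\tau r_is_i)_i$ and $(\tau r_iy_i)_i$. The recursion involves only scalars and the matrices $\operatorname{diag}(g)W$ and $\operatorname{diag}(g)W_\theta$, which annihilate the all-ones vector $\mathbf 1$. It therefore acts on these vectors modulo $\mathbf 1$.

An eigenvalue $z$ of this quotient with $|z|\ge1$ gives a nonconstant $x$ for which the left side of (4) equals $a\mathbf 1$ for some $a$. If $z\ne1$, subtracting $(a/\zeta)\mathbf 1$ from $x$ gives a mode. If $z=1$, then $\operatorname{diag}(g)Wx=a\mathbf 1$. The leader's row, or $\mathbf 1^TW=0$ when there is no leader, forces $a=0$. Then $Wx$ has zero sum and at most one nonzero entry. So $Wx=0$ and $x$ is constant, a contradiction.

Thus, if no mode has $|z|\ge1$, the quotient has spectral radius below one. The offsets, and hence $e_i$ and $y_i$, decay geometrically, and each $s_i$ converges geometrically. All the $x_i$ therefore approach one affine function. ∎

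### B. Proof of Lemma 2

For real $f$, the vector $Wf$ has zero sum. It is a nonnegative combination of vectors $\mathbf 1_u-\mathbf 1_v$ with total coefficient $\sum_i(Wf)_i^+$. By the definition of $\ell$,
$$
\sum_Ew_{ij}|f_i-f_j|\le\ell\sum_i(Wf)_i^+ .
$$
Let $x$ be real. As in the usual level-set argument, apply this to $f=(x-t)^+$. We have $(Wf)_i\le(Wx)_i$ where $x_i>t$, and $(Wf)_i\le0$ elsewhere. Integrating over $t>0$ gives
$$
\tfrac12\sum_Ew_{ij}\big|(x_i^+)^2-(x_j^+)^2\big|\le\ell\sum_ix_i^+|(Wx)_i| .
$$
Add the same inequality for $-x$. With $v_{ij}=\big|x_i|x_i|-x_j|x_j|\big|$, we get $\sum_Ew_{ij}v_{ij}\le2\ell P$. Also $\sum_Ew_{ij}(x_i-x_j)^2=x^TWx\le P$.

Checking equal and opposite signs separately,
$$
|x_i-x_j|(|x_i|+|x_j|)\le v_{ij}+\tfrac12(x_i-x_j)^2,
$$
$$
\theta_{ij}x_i(x_i-x_j)+\theta_{ji}x_j(x_j-x_i)\le\theta\big[\tfrac12v_{ij}+(x_i-x_j)^2\big].
$$
So $Q\le(2\ell+\frac12)P$ and $Z\le\theta(\ell+1)P$ for real $x$.

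For complex $x$ we have $\operatorname{Re}Z(x)=Z(\operatorname{Re}x)+Z(\operatorname{Im}x)$. Cauchy–Schwarz gives $P(\operatorname{Re}x)+P(\operatorname{Im}x)\le P(x)$, which proves the second claim.

For the first claim, apply the real bound to $\operatorname{Re}(e^{\mathrm i\varphi}x)$ and average over $\varphi$. For every $a$, the mean of $|\cos\varphi\cos(\varphi+a)|$ lies in $[1/\pi,1/2]$. Hence $Q\le\pi(\ell+\frac14)P\le4\ell P$, since $\ell\geq1$. ∎

### C. Proof of Lemma 3

Put $z=e^\sigma$ and $\omega=\sqrt{\kappa\lambda}$. For small $\sigma\ne0$, the equation $\zeta+\Lambda(\delta)=0$ reads $\sigma^2+\omega^2\psi(\sigma)=0$, where
$$
\psi=\frac{\sigma^2}{\kappa\zeta}\,\frac{\Lambda(\delta)}\lambda,\qquad\psi(0)=1,\qquad\psi'(0)=T-\rho .
$$
Let $B$ be a sufficiently large constant multiple of $A$. On $|\sigma|\le1/B$, the function $\chi=\sqrt\psi$ is analytic and $|\chi-1|\le\frac12$. By the Schwarz lemma,
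$$
|\chi'(0)|\le B/2,\qquad|\chi-1|\le B|\sigma|/2,\qquad|\chi-1-\chi'(0)\sigma|\le B^2|\sigma|^2 .
$$
Cauchy's estimate gives $\rho\le A/4$, so for large $C$ the hypothesis implies $2\omega\le1/B$. By Rouché's theorem, $\sigma=\mathrm i\omega\chi(\sigma)$ has a root with $|\sigma|<2\omega$. The estimates give first $|\sigma-\mathrm i\omega|\le B\omega^2$, and then
$$
\big|\sigma-\mathrm i\omega-\tfrac12(\rho-T)\omega^2\big|\le5B^2\omega^3 .
$$
For large $C$, it follows that $\operatorname{Re}\sigma>0$. ∎

## Appendix B: Proof of Theorem 1

Consider a mode, with admissible gains and ages in $[0,\theta]$. Let $N=\sum m_i|x_i|^2$, omitting the leader, and let $\lambda=x^*Wx/N$. Admissibility gives $\sum_Ew_{ij}(|x_i|+|x_j|)^2\le\nu N$. Hence, by Cauchy–Schwarz,
$$
0<\lambda\le\nu,\qquad |Z|\le\theta Q\le\theta N\sqrt{\nu\lambda}. \tag{6}
$$
Away from the leader, (4) says $(Wx)_i=-\zeta m_ix_i+\delta(W_\theta x)_i$. Multiply by $\bar x_i$ and sum, first without and then with absolute values:
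$$
(\zeta+\lambda)N=\delta Z,\qquad P\le|\zeta|N+|\delta|\theta Q. \tag{7}
$$

*Lower bound.* If $\theta^*(G)=1$, the bound holds for large $C$. Otherwise, let $\theta$ be any value for which some admissible gains and some ages in $[0,\theta]$ fail to synchronize.

Scale the ages continuously to zero. At zero, (2), (6) and (7) exclude modes with $|z|\ge1$. So at some scale the quotient in Lemma 1 has spectral radius exactly one. Conjugating if necessary, we obtain a mode with $z=e^{\mathrm i\omega}$ and $0<\omega\le\pi$.

By (3), $\operatorname{Im}\zeta=(T+O(\omega))\,\omega|\zeta|$. Together with (2) and compactness, this gives a constant $\gamma>0$ such that $|\zeta+\lambda|\ge\gamma\omega|\zeta|$ for all $\omega\in(0,\pi]$ and $\lambda\in[0,\nu]$. Since $|\delta|\le\min(\omega,2)$, (6) and (7) yield
$$
\gamma|\zeta|N\le\theta Q. \tag{8}
$$
Lemma 2, (7) and (8) now give $Q\le4\ell P\le4\ell\theta(\gamma^{-1}+2)Q$. As $Q>0$, we get $\ell\theta\ge1/C$.

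For the sharper bound we may assume that $(\ell+1)\theta\le T$ and that $\ell$ exceeds a large constant. By (6) and (8), $|\zeta|\le\theta\nu/\gamma$, so $\omega\le C/\sqrt\ell$. Lemma 2 gives $|Z|\le\theta Q\le4TP$, and then (7) gives $|\zeta|N\ge(1-4T\omega)P$. Taking imaginary parts in (7) and using Lemma 2,
$$
N\operatorname{Im}\zeta=\sin\omega\,\operatorname{Re}Z+(1-\cos\omega)\operatorname{Im}Z\le\omega\theta(\ell+1)P+2T\omega^2P .
$$
Dividing by $\omega P>0$ gives $(T-C\omega)(1-4T\omega)\le\theta(\ell+1)+2T\omega$. Hence $(\ell+1)\theta\ge T-C/\sqrt\ell$.

*Upper bound.* Let $2T/(\ell+1)<\theta\le1$; if there is no such $\theta$, there is nothing to prove. Choose $u,v$ attaining $\ell$, and normalize their potential $h$ so that $h_u=1$ and $h_v=0$. Then $0\le h\le1$, the total current is $h^TWh$, and $\sum_Ew_{ij}|h_i-h_j|=\ell\,h^TWh$.

Put $J(h)=\sum_Ew_{ij}\max(h_i,h_j)|h_i-h_j|$. Then
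$$
J(h)+J(\mathbf 1-h)=\sum_Ew_{ij}|h_i-h_j|(1+|h_i-h_j|)=(\ell+1)\,h^TWh .
$$
Exchanging $u$ and $v$ if necessary, $J(h)\ge\frac12(\ell+1)h^TWh$. Set $\theta_{ij}=\theta$ if $h_i>h_j$, and $\theta_{ij}=0$ otherwise. Then
$$
h^TW_\theta h=\theta J(h)>T\,h^TWh .
$$

Make $v$ the leader, and take $g_u=\varepsilon$ and $g_i=\varepsilon/\eta$ elsewhere. As $\eta\to0$, the grounded matrix $\varepsilon W^{-1}M$ tends to $W^{-1}\mathbf 1_u\mathbf 1_u^T$. The only nonzero eigenvalue of this limit is simple, with eigenvector $h$. So for small $\eta$, the least eigenvalue $\lambda$ of $M^{-1}W$ is simple and its lag (5) exceeds $T$.

Fix such an $\eta$. The simple eigenvalue continues analytically in $\delta$. Changing $\varepsilon$ only scales the matrix, so $A$ and $\rho$ in Lemma 3 stay fixed while $\lambda\to0$. For small $\varepsilon$, the gains are admissible and there is a growing mode. ∎

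On a chain with $\ell$ edges whose end edge at $v$ has weight tending to zero, $J(h)/h^TWh\to\ell$. The same construction then bounds the limiting margin by $T/\ell$, as claimed in Section III.

## Appendix C: Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2.* All matrices are grounded. Suppose the network synchronizes for all ages in $[0,\theta]$. At the cost of a constant factor, we may assume that $\theta$ is below a small constant. Take
$$
\theta_{ij}=\theta/2+t\epsilon_{ij},\qquad \epsilon_{ij}=\operatorname{sign}(\Gamma_i-\Gamma_j),\qquad|t|\le\theta/2,
$$
so that $W_\theta=\frac\theta2W+tW_\epsilon$. Put
$$
X=HM,\qquad Y=HW_\epsilon,\qquad B=\tfrac\theta2I+tY,\qquad U=\operatorname{tr}X=\sum_um_uR_u .
$$

*Step 1: traces.* The eigenvalues of $X$ are at least $1/\nu$, so $n-1\le\nu U$. The matrix $HMH$ is symmetric with diagonal $\Gamma$, and $\epsilon$ is antisymmetric. Therefore
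$$
\operatorname{tr}(YX)=\operatorname{tr}(W_\epsilon HMH)=\sum_Ew_{ij}|\Gamma_i-\Gamma_j|=:\Phi .
$$
As in (6), $|f^TW_\epsilon x|^2\le\nu(f^TMf)(x^TWx)$ for real $f,x$. That is, $\|M^{-1/2}W_\epsilon H^{1/2}\|^2\le\nu$. So $H^{1/2}W_\epsilon H^{1/2}$, which is similar to $Y$, has squared Frobenius norm at most $\nu U$. It follows that $|\operatorname{tr}Y^2|\le\nu U$ and $|\operatorname{tr}Y|\le\sqrt{(n-1)\nu U}\le\nu U$.

*Step 2: a Taylor coefficient.* Put $z=(2+\sigma)/(2-\sigma)$, so that $|z|<1$ exactly when $\operatorname{Re}\sigma<0$. Then $\zeta$ still has the expansion (3), and $\delta=\sigma-\sigma^2/2+\sigma^3/4-\cdots$. Let
$$
F(\sigma)=\det(I-\delta B+\zeta X).
$$
Expanding $\log\det=\operatorname{tr}\log$, the coefficient of $\sigma^3$ in $\log F$ is
$$
a_3=\frac{\operatorname{tr}(BX)-TU}\kappa-\frac{\operatorname{tr}B^3}3+\frac{\operatorname{tr}B^2}2-\frac{\operatorname{tr}B}4=f(t)+O(U),
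$$
where $f(t)=t\Phi/\kappa-t^3\operatorname{tr}(Y^3)/3$.

*Step 3: stability bounds $a_3$.* Let $q(\sigma)$ be a fixed polynomial with $q(0)=1$ that clears the denominators of $\delta$ and $\zeta$. Then $q^{n-1}F$ is a polynomial with $O(n)$ roots $\sigma_l\ne0$, and
$$
a_3=-\tfrac13\sum_l\operatorname{Re}\sigma_l^{-3}+O(n).
$$
Roots outside a small fixed disc contribute $O(n)$.

A root $\sigma$ inside the disc gives a mode, so $\operatorname{Re}\sigma<0$ by Lemma 1. There $|\delta|\le C\sqrt{|\zeta|}$, so (6) and (7) give $|\zeta/\lambda+1|\le C\theta\sqrt{|\zeta/\lambda|}$. Hence $\zeta/\lambda=-1+O(\theta)$. Since $\theta$ and the disc are small, (3) gives $\arg\sigma=\pm(\pi/2+\varphi)$ with $0<\varphi<\pi/3$. Thus $\operatorname{Re}\sigma^{-3}=|\sigma|^{-3}\sin3\varphi>0$, and we conclude that $a_3\le Cn$.

Consequently $f(t)\le CU$ for $|t|\le\theta/2$. Since $f$ is odd, $|f(t)|\le CU$ there. Finally,
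$$
\frac{3\theta\Phi}{2\kappa}=8f(\theta/4)-f(\theta/2)\le CU. \qquad ∎
$$

*Proof of Corollary 1.* Let $S$ be a function on the nodes that changes by at most one along each edge. For $h=H_{\cdot u}$, summation by parts gives
$$
\sum_E(h_i^2-h_j^2)(S_i-S_j)=\sum_E(h_i-h_j)^2(2S_u-S_i-S_j)=:I_u .
$$
Therefore $\Phi\ge\sum_um_uI_u$. Let $d$ denote hop distance to the leader.

On a tree, take $S=d$. Then $I_u=d_u^2$ and $R_u=d_u$, and the claim follows from $\sum d_u^2\ge\bar d\sum d_u$.

In general, assume $\Delta\ge2$ and take $S=\min(d,k)$ with $k=\lfloor\frac12\log_\Delta n\rfloor$. At most $\sqrt n$ nodes have $d_u<k$, and they satisfy $I_u\ge-2kR_u\ge-2k^2$. For the other nodes, every term of $I_u$ is nonnegative. The edges at the leader carry total current one, so they alone contribute at least $(2k-1)/\Delta$.

For large $n$, this gives $\Phi\ge(\max_um_u)\,n\log n/C'$, while $U\le(\max_um_u)\,n\bar R$. Bounded $n$ is covered by enlarging $C'$, since $R_u\ge1/\Delta$. ∎

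## Appendix D: Proof of Theorem 3

Fix an integer $q$ and a number $B\geq1$. Constants in this proof may also depend on $q$, $B$ and $\tau c$. The grounded matrix $M^{-1}W$ has eigenvectors and eigenvalues
$$
\phi_i=\sin(k_ji),\qquad\lambda_j=2\tau c\sin^2(k_j/2),\qquad k_j=\frac{(2j-1)\pi}{2n},\qquad 1\le j\le n .
$$
Write $a_i=\theta_{i,i-1}$ and $b_i=\theta_{i,i+1}$. The age $b_0$ is drawn like the others but has no effect.

*Step 1: analytic continuation.* Multiply row $i$ of $W-\delta W_\theta$ by
$$
\pi_i=\prod_{l=1}^{i-1}\frac{1-\delta b_l}{1-\delta a_{l+1}} .
$$
The result is $\nabla^T\operatorname{diag}(\tilde w)\nabla$, where $\tilde w_i=\pi_i(1-\delta a_i)$ and $(\nabla x)_i=x_i-x_{i-1}$ with $x_0=0$. So the inverse of $M^{-1}(W-\delta W_\theta)$ is similar to
$$
\operatorname{diag}(\tilde w)^{-1}J^T\operatorname{diag}(\pi)J,\qquad J=M^{1/2}\nabla^{-1}. \tag{9}
$$

By Kolmogorov's inequality, with probability at least $1-B^{-2}$, all the sums $\sum_{l=1}^{i-1}(a_{l+1}-b_l)$ are at most $B\sqrt n$ in absolute value. On this event, for small $\eta$ and $|\delta|\le\eta/(B\sqrt n)$, we have $|\log\pi_i|\le\eta+O(\eta^2)$. Then (9) differs in norm by $O(\eta/\lambda_1)$ from the symmetric matrix $J^TJ$, whose eigenvalues are the $1/\lambda_j$.

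Since $\lambda_1/\lambda_j\to(2j-1)^{-2}$, each of the $q$ largest is separated from the rest of the spectrum by a constant multiple of $1/\lambda_1$. Fix $\eta$ small. By the Bauer–Fike theorem and continuity, $\lambda_1,\dots,\lambda_q$ continue as simple, hence analytic, eigenvalues that move by at most a quarter of their values. Lemma 3 therefore applies with $A=B\sqrt n/\eta$, and $A^2\sqrt{\lambda_j}=O(1)$.

*Step 2: the lags.* For $j\le q$, (5) gives
$$
\rho_j=\frac{\sum_{i=1}^n(a_i\phi_i-b_{i-1}\phi_{i-1})(\phi_i-\phi_{i-1})}{2n\sin^2(k_j/2)} .
$$
Both $\phi_i(\phi_i-\phi_{i-1})$ and $\phi_{i-1}(\phi_i-\phi_{i-1})$ equal $\frac12k_j\sin(2k_ji)+O(k_j^2)$. Hence
$$
\rho_j=\frac2{(2j-1)\pi}\sum_{i=1}^n(a_i-b_{i-1})\sin\frac{(2j-1)\pi i}n+O(1).
$$
The variables $a_i-b_{i-1}$ are i.i.d., bounded and centered, with positive variance. The functions $\sin((2j-1)\pi t)$ are orthogonal on $[0,1]$. By the multivariate central limit theorem, the $\rho_j/\sqrt n$ converge jointly to independent centered Gaussians with positive variances.

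So, with probability tending to $1-2^{-q}$, some $\rho_j$ exceeds $n^{1/4}$. For large $n$, Lemma 3 then gives a growing mode on the event of Step 1. The probability of having no growing mode thus has limit superior at most $2^{-q}+B^{-2}$, and $q$ and $B$ are arbitrary. ∎

## Appendix E: Proof of Theorem 4

Choose the time unit so that $\tau_c=1$. Then $\tau\le1/15$ and $2\tau\le\beta_i\le2.5\tau$. If there is a leader, subtract its affine time from all clocks and ground the matrices.

Let $L=\operatorname{diag}(r_i^2c_i)W$, and use the vector norm $|x|^2=\sum_ix_i^2/(r_i^2c_i)$. In this norm $L$ is self-adjoint, with
$$
|L^{1/2}x|^2=\sum_Ew_{ij}(x_i-x_j)^2\le2.42\,|x|^2 .
$$
Let $\epsilon_{ij}=\hat D_{ij}-D_{ij}$ and $\epsilon_i=r_i^2\sum_j\alpha_{ij}\epsilon_{ij}$. Then $r_i^2e_i(t)=(\epsilon-Lx)_i(t-\beta_i)$.

The input $e_i(t)$ depends only on times up to $t-\tau$ and is continuous and piecewise linear. So the solution exists for all $t>0$, with $\dot x$ locally Lipschitz and $\ddot x_i=r_i\dot e_i+r_i^2e_i$. Writing $\Delta_i\varphi(t)=\varphi(t)-\varphi(t-\beta_i)$, we obtain
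$$
\ddot x+L\dot x+Lx=f, \tag{10}
$$
$$
f_i=\Delta_i(Lx)_i+(1-r_i^{-1})(L\dot x)_i+r_i^{-1}\Delta_i(L\dot x)_i+(\epsilon_i+r_i^{-1}\dot\epsilon_i)(t-\beta_i).
$$
Let $\|\cdot\|$ be the $L^2$ norm on $[1,t_1]$, and put $X=\|L\dot x\|$ and $Y=\|L^{1/2}\ddot x\|$. We write $\preceq$ for inequality up to an additive constant that may depend on the network and on the solution up to time $1$, but not on $t_1$.

*Step 1: response to $f$.* Diagonalize (10). For an eigenvalue $\lambda>0$, the transfer functions from $f$ to $L\dot x$ and to $L^{1/2}\ddot x$ are
$$
\frac{\lambda\sigma}{\sigma^2+\lambda\sigma+\lambda}\qquad\text{and}\qquad\frac{\sqrt\lambda\,\sigma^2}{\sigma^2+\lambda\sigma+\lambda}.
$$
Both are stable. On the imaginary axis the first has modulus at most $1$. The second has modulus at most $\sqrt{1+\lambda}\le1.85$, by Cauchy–Schwarz and $\omega^2\le|\lambda-\omega^2|+\sqrt\lambda\,|\omega|$. A zero eigenvalue contributes to neither output. Hence
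$$
X\preceq\|f\|,\qquad Y\preceq1.85\,\|f\| .
$$

*Step 2: size of $f$.* On each sampling interval, $\epsilon_{ij}$ vanishes at both ends, so $\dot\epsilon_{ij}$ has zero mean. On that interval, Wirtinger's inequalities give
$$
\int\epsilon_{ij}^2\le\frac{\tau^2}{\pi^2}\int\dot\epsilon_{ij}^2\le\frac{\tau^4}{\pi^4}\int\ddot D_{ij}^2 .
$$
By Cauchy–Schwarz, $\epsilon_i^2/(r_i^2c_i)\le1.21\sum_jw_{ij}\epsilon_{ij}^2$, and likewise for the derivatives. All sampling intervals involved end before $t_1$. So the last term of $f$ has norm
$$
\preceq\sqrt{2.42}\,\Big(\frac{\tau^2}{\pi^2}+\frac{10\tau}{9\pi}\Big)Y\le0.6\,\tau Y .
$$
Next, $\|\Delta_i\varphi\|\preceq2.5\tau\|\dot\varphi\|$, $|1-r_i^{-1}|\le\frac19$ and $\|L\ddot x\|\le\sqrt{2.42}\,Y$. So the first three terms contribute at most $2.5\tau X$, $X/9$ and $4.4\tau Y$. With Step 1 and $\tau\le1/15$,
$$
\|f\|\preceq\big(\tfrac19+2.5\tau\big)X+5\tau Y\preceq0.9\,\|f\| .
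$$

*Step 3: exponential decay.* Repeat both steps with the weight $e^{2\eta t}$ in the norm, for small $\eta>0$. The gains in Step 1 become suprema on $\operatorname{Re}\sigma=-\eta$ of finitely many stable rational functions, and these are continuous at $\eta=0$. The gains in Step 2 grow by at most $e^{3.5\tau\eta}$, since no term looks back further than $3.5\tau$.

For small $\eta$ the combined gain stays below one. Letting $t_1\to\infty$ gives $e^{\eta t}f\in L^2[1,\infty)$. By (10), the components of $x$ with $\lambda>0$ decay exponentially. If there is no leader, the remaining component lies along $\mathbf 1$ and its second derivative is the corresponding component of $f$. It therefore approaches an affine function of $t$ exponentially fast. ∎
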